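# On the Continuity of εk⁰-Subdifferentials of Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a continuous convex function from a Banach space $X\neq\{0\}$ into a Banach space $Y$ ordered by a closed pointed cone $K$, and let $k^0\in K\setminus\{0\}$. We ask how the $\varepsilon k^0$-subdifferentials of $f$ depend on the point when $k^0$ need not be interior to $K$. For locally Lipschitz $f$, the Pareto-type subdifferential $\partial^{\not>}_{\varepsilon k^0}f$ always satisfies a local Lipschitz estimate on bounded sets of operators. For the strong subdifferential $\partial^{\le}_{\varepsilon k^0}f$ we determine, in three classes of spaces, when it is lower semicontinuous in the strong operator topology for all $f$ and $\varepsilon>0$. In an order complete Banach lattice, $k^0$ has to be quasi-interior. For a reproducing cone with weakly compact base, $k^0$ has to be interior. In the self-adjoint part of a non-commutative space $L_p(M)$, with $1\le p<\infty$ and $\dim X\ge2$, $k^0$ has to have full support and the von Neumann algebra $M$ has to be finite of type I. Each condition is necessary and sufficient.

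**Keywords:** *ε-subdifferentials, convex operators, continuous selections, quasi-interior points, non-commutative $L_p$-spaces*

**AMS subject classification:** 90C25, 90C48, 46B40, 46L52

## 1. Introduction

The subdifferential of a real-valued convex function jumps at every kink, and an error $\varepsilon>0$ removes these jumps. Asplund and Rockafellar [3] showed that the $\varepsilon$-subdifferential of a continuous convex function is continuous in the Hausdorff metric. Hiriart-Urruty [10] showed that it is locally Lipschitz.

For a function $f$ with values in a space $Y$ ordered by a cone $K$, the error is a vector $\varepsilon k^0\in K$. The strong $\varepsilon k^0$-subdifferential $\partial^{\le}_{\varepsilon k^0}f(x)$ consists of the continuous linear operators $T$ with
$$Th\le f(x+h)-f(x)+\varepsilon k^0\qquad\text{for all }h.$$
Following Thierfelder [20] and Tammer [18], Henkel [9] considered this set together with two larger ones, $\partial^{(\not>)}_{\varepsilon k^0}f(x)$ and $\partial^{\not>}_{\varepsilon k^0}f(x)$, and proved non-emptiness and density theorems. It is noted in [9] that the Lipschitz property of the strong subdifferential is lost if $\operatorname{int}K=\emptyset$. Thibault [19] recovered it by allowing errors from a whole neighbourhood of zero, which covers the case $k^0\in\operatorname{int}K$. Among later work we mention the calculus of Pareto-type $\varepsilon$-subdifferentials [6] and the study of exact subdifferentials of matrix-valued functions [5].

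This leaves a natural question, which to our knowledge has not been treated. *If $k^0$ is not an interior point, does an error in the single direction $k^0$ still remove the jumps?*

Section 2 collects definitions and known results. In Section 3 we first show that the answer is positive for the two larger subdifferentials of a locally Lipschitz function. They satisfy a Lipschitz estimate on bounded sets of operators for every $k^0\neq0$ (Theorem 1; for $\partial^{(\not>)}_{\varepsilon k^0}$ a strictly positive functional must exist).

For the strong subdifferential we give a construction of continuous selections which needs no separability (Theorem 2). If $K$ is reproducing and $k^0$ is not interior, no prescribed modulus of continuity can hold (Theorem 3). Lower semicontinuity in the strong operator topology may nevertheless survive. It holds for all continuous convex functions exactly in the following situations:

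- for an order complete Banach lattice, when $k^0$ is quasi-interior (Theorem 4);
- for a reproducing cone with weakly compact base, when $k^0$ is interior (Theorem 5);
- for the self-adjoint part of $L_p(M)$, $1\le p<\infty$, and domains of dimension at least two, when $k^0$ has full support and $M$ is finite of type I (Theorem 6).

The first two kinds of order are the ones used in [9]. Theorem 6 is our main result. When its condition fails, we find a non-linear sublinear function for which the error has no effect at all: its $\varepsilon k^0$-subdifferential equals its exact subdifferential at every point and for every $\varepsilon$. For algebras that are not finite this comes from mutually singular positive elements, a phenomenon known from Ando [2] and Kosaki [13]. For algebras of type II₁ we use instead an operator whose spectrum is the Cantor set.

## 2. Preliminaries

Throughout, $X\ne\{0\}$ and $Y$ are real Banach spaces, and $K\subset Y$ is a closed convex pointed cone inducing the order $\le$. We denote by $K^*$ the dual cone and by $(K^*)^0$ the set of continuous linear functionals that are strictly positive on $K\setminus\{0\}$. We fix $k^0\in K\setminus\{0\}$. For $\varepsilon>0$ and $f:X\to Y$ we abbreviate
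$$e=\varepsilon k^0,\qquad \Delta(x,h)=f(x+h)-f(x).$$

**Definition 1** (see [9]). We set
$$\begin{aligned}
\partial^{\le}_{e}f(x)&=\{T\in L(X,Y): Th\le\Delta(x,h)+e\ \text{ for all }h\},\\
\partial^{(\not>)}_{e}f(x)&=\{T\in L(X,Y): \text{for some }z^*\in(K^*)^0,\ z^*(Th)\le z^*(\Delta(x,h)+e)\ \text{ for all }h\},\\
\partial^{\not>}_{e}f(x)&=\{T\in L(X,Y): Th-\Delta(x,h)-e\notin K\setminus\{0\}\ \text{ for all }h\}.
\end{aligned}$$
The first formula with $e$ replaced by $0$ defines the exact subdifferential $\partial^{\le}f(x)$.

The third set contains the other two. The set $\partial^{(\le)}_ef(x)$ of [9] coincides with $\partial^{\le}_ef(x)$, because $K$ is closed.

**Definition 2.** A map $x\mapsto T(x)$ with operator values is *pointwise continuous* if $x\mapsto T(x)h$ is norm continuous for every $h$. The vector $k^0$ is a *continuity direction for $X$* if, for every continuous $K$-convex $f:X\to Y$ and every $\varepsilon>0$, the multifunction $\partial^{\le}_{\varepsilon k^0}f$ is lower semicontinuous from $X$ into $L(X,Y)$ with the strong operator topology.

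Put $Y_0=\bigcup_n n[-k^0,k^0]$. The point $k^0$ is *quasi-interior* if this subspace is dense in $Y$. It is interior to $K$ if and only if $[-k^0,k^0]$ is a neighbourhood of zero.

The cone $K$ is *normal* if there is a constant $c$ such that $u\le y\le v$ implies $\|y\|\le c\max(\|u\|,\|v\|)$. It is *reproducing* if $K-K=Y$. In that case the Krein–Šmulian theorem gives a constant $c$ such that every $y$ can be written as
$$y=y_1-y_2,\qquad y_i\in K,\quad\|y_i\|\le c\|y\|.\tag{1}$$
We call $Y$ *admissible* if $K$ is normal and reproducing and every decreasing net with a lower bound has an infimum. Let
$$\mathcal I=\{\pi\in L(Y,Y):0\le\pi y\le y\ \text{ for all }y\in K\}.$$
This set is stable under products and under $\pi\mapsto I-\pi$. If $Y$ is admissible, it is norm bounded by (1) and normality.

**Lemma 1** (see Borwein [4], Fel'dman [8], Németh [14]). *Let $Y$ be admissible and $f:X\to Y$ continuous and $K$-convex. Then $f$ is locally Lipschitz, $\partial^{\le}f(x)\neq\emptyset$ for all $x$, and $\partial^{\le}_ef$ is locally bounded.*

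The last assertion follows from normality and $-\Delta(x,-h)-e\le Th\le\Delta(x,h)+e$.

**Lemma 2** (Robinson [16: Lemma 1]). *Let $G\subset X\times Y$ be closed and convex, with bounded projection onto $X$. Then its projection $C$ onto $Y$ satisfies $\operatorname{int}\overline C=\operatorname{int}C$.*

**Lemma 3** (Elton [7]). *Let $Z$ be a Banach space containing no copy of $c_0$, and let $z_n\in Z$. If $\sum_n|\varphi(z_n)|<\infty$ for every extreme point $\varphi$ of the unit ball of $Z^*$, then $\sum_nz_n$ converges.*

**Lemma 4** (see [1: Section 2.3]). *Let $Y$ be an order complete Banach lattice. If $0\le u\le v$, then $u=\pi v$ for some $\pi\in\mathcal I$. Any $\pi,\pi'\in\mathcal I$ commute, and $|y|\le|y'|$ implies $|(\pi-\pi')y|\le|(\pi-\pi')y'|$.*

For a von Neumann algebra $M$ and $1\le p<\infty$, let $L_p(M)$ be the Haagerup $L_p$-space. We refer to [15] for these spaces and to [17: Chapter V] for the classification into types. Commutative algebras give the usual Lebesgue spaces, and $M=B(\ell_2)$ gives the Schatten classes.

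**Lemma 5** (see [15] and, for (iii), [11: Lemma 2.3]). *Let $Y$ be the self-adjoint part of $L_p(M)$ and $K$ its positive cone.*

(i) *$L_p(M)$ is a contractive $M$-bimodule, reflexive for $p>1$. The cone $K$ is closed and reproducing. The norm is monotone on $K$, and additive on $K$ for $p=1$.*

(ii) *For a projection $q\ne0$ in $M$ we have $qKq\neq\{0\}$. If $0\le b\le a=qaq$, then $b=qbq$.*

(iii) *If projections $q_j$ tend to $0$ strongly, then $\|q_jy\|\to0$ for every $y\in L_p(M)$.*

(iv) *If $\tau$ is a faithful normal tracial state on $M$, then $L_p(M)$ can be identified, as an ordered normed bimodule, with the tracial space $L_p(M,\tau)$.*

**Example 1.** The following spaces are admissible.

a) Order complete Banach lattices.

b) Spaces whose cone is reproducing and has a weakly compact base. Separating the base from $0$ gives $\varphi\in Y^*$ with $\varphi(y)\ge\|y\|$ on $K$. Hence $K$ is normal, and decreasing nets with a lower bound are Cauchy.

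c) The self-adjoint part of $L_p(M)$. For $p=1$ the argument of b) applies. For $p>1$, a decreasing net with a lower bound has a weak cluster point, and this point is its infimum.

## 3. Continuity properties of εk⁰-subdifferentials

### 3.1 The two larger subdifferentials

Henkel's larger subdifferentials leave the scalarizing functional free. We shall use this freedom to enlarge the scalar tolerance $z^*(e)$ when the point moves. First we need an approximate scalarization.

**Lemma 6.** *Let $f$ be continuous and $K$-convex, $T\in\partial^{\not>}_ef(x)$ and $\eta>0$. Then there are $z^*\in K^*$ with $\|z^*\|=1$ and $x^*\in X^*$ such that*
$$\|x^*-z^*\circ T\|\le\eta,\qquad x^*(h)\le z^*(\Delta(x,h)+e)+\eta\quad\text{for all }h.$$

**Proof.** Put $R=(\|e\|+\eta)/\eta$ and
$$C=\{\Delta(x,h)-Th+e:\|h\|\le R\}+K.$$
By the assumption on $T$, the convex set $C$ contains no point $-tk^0$ with $t>0$. So $0\notin\operatorname{int}\overline C$ by Lemma 2. Separate $\overline C$ from a point of norm less than $\eta$. This gives $z^*$ of norm one with $z^*\ge-\eta$ on $C$. Since $C+K=C$, we have $z^*\in K^*$.

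Let $\beta=z^*(e)+\eta$. The continuous convex function $\varphi(h)=z^*(\Delta(x,h)-Th)$ vanishes at $0$ and is at least $-\beta$ for $\|h\|\le R$. By convexity, $\varphi(h)\ge-\beta\|h\|/R\ge-\eta\|h\|$ for $\|h\|>R$. The sandwich theorem therefore yields $v^*\in X^*$ and $c\in\mathbb R$ with
$$-\eta\|h\|\le v^*(h)+c\le\varphi(h)+\beta\qquad\text{for all }h.$$
The left inequality gives $c\ge0$ and $\|v^*\|\le\eta$. Take $x^*=z^*\circ T+v^*$. ∎

**Theorem 1.** *Let $f:X\to Y$ be continuous, $K$-convex and Lipschitz with constant $L$ on an open set $U$. Put $\kappa=\operatorname{dist}(k^0,-K)>0$. Then $\partial^{\not>}_ef$ has non-empty values on $U$, and for $x,x'\in U$ and $T\in\partial^{\not>}_ef(x)$,*
$$\operatorname{dist}\big(T,\partial^{\not>}_ef(x')\big)\le\frac{2(L+\|T\|)^2}{\varepsilon\kappa}\,\|x-x'\|.\tag{2}$$
*If $(K^*)^0\ne\emptyset$, the same assertions hold for $\partial^{(\not>)}_ef$.*

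**Proof.** We use the following observation. If $y^*\in K^*$ and $T'\in L(X,Y)$ satisfy
$$y^*(T'h)<y^*(\Delta(x',h)+e)\qquad\text{for all }h,\tag{3}$$
then $T'\in\partial^{\not>}_ef(x')$. If moreover $y^*\in(K^*)^0$, then $T'\in\partial^{(\not>)}_ef(x')$.

Fix $0<\eta<\kappa$. By separation there is $w^*\in K^*$ with $\|w^*\|=1$ and $w^*(k^0)>\kappa-\eta$. If $(K^*)^0\neq\emptyset$, a small perturbation lets us take $w^*\in(K^*)^0$. Choose $u^*\in\partial(w^*\circ f)(x')$, so that $\|u^*\|\le L$. Put $m=L+\|T\|$.

Take $y$ with $w^*(y)=1$ and $\|y\|\le1+\eta$. Then $T'=T+(u^*-w^*\circ T)(\cdot)\,y$ satisfies (3) with $y^*=w^*$, and
$$\|T'-T\|\le(1+\eta)m.\tag{4}$$
This construction works for any operator $T$, so it also proves non-emptiness.

Now take $z^*$ and $x^*$ from Lemma 6. Applying its inequality to $x'+h-x$, we obtain
$$x^*(h)\le z^*(\Delta(x',h)+e)+\beta,\qquad\text{where }\beta=\eta+(m+\eta)\|x-x'\|.$$
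Put $\lambda=\beta/(\varepsilon(\kappa-\eta))$ and $y^*=z^*+\lambda w^*$. Since $\lambda w^*(e)>\beta$,
$$(x^*+\lambda u^*)(h)<y^*(\Delta(x',h)+e)\qquad\text{for all }h.$$
Also, $y^*\in(K^*)^0$ whenever $w^*\in(K^*)^0$.

If $\lambda<\frac12$, then $\|y^*\|>\frac12$, so there is $y$ with $y^*(y)=1$ and $\|y\|\le2$. The operator
$$T'=T+(x^*+\lambda u^*-y^*\circ T)(\cdot)\,y$$
satisfies (3), and $\|T'-T\|\le2(\eta+\lambda m)$. If $\lambda\ge\frac12$, the operator in (4) satisfies $\|T'-T\|\le2\lambda(1+\eta)m$. Letting $\eta\to0$ gives (2) for both subdifferentials. ∎

**Remark.** The constant in (2) must depend on $\|T\|$. Let $Y=\mathbb R^2$ with the maximum norm, $K=\mathbb R^2_+$, $e=(0,1)$ and $f(x)=(|x|,0)$ on $\mathbb R$. For $x>0$, the operator $T=(0,-1-1/x)$ belongs to $\partial^{(\not>)}_ef(0)$. Testing with $h=-x$ shows that its distance from $\partial^{\not>}_ef(x)$ is at least $1$.

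### 3.2 Continuous selections of the strong subdifferential

In the scalar case, an $\varepsilon$-subgradient is moved to a nearby point by taking a convex combination with an exact subgradient. We follow this idea with coefficients from $\mathcal I$.

**Definition 3.** A *cut-off* for $e$ is a pointwise continuous map $\psi:Y\to\mathcal I$ such that $\psi(0)=I$ and
$$\psi(d)(e+d)\le e\qquad\text{for all }d\in Y.\tag{5}$$

If $\psi$ is a cut-off for $k^0$, then $\psi(\cdot/\varepsilon)$ is one for $\varepsilon k^0$. If $K$ contains the closed ball of radius $r$ about $e$, then
$$\psi(d)=(1+\|d\|/r)^{-1}I\tag{6}$$
is a cut-off for $e$.

Part (iii) of the next theorem is the known interior case [10, 19]. It is included for comparison.

**Theorem 2.** *Let $Y$ be admissible and suppose that $k^0$ has a cut-off. Let $f:X\to Y$ be continuous and $K$-convex, and let $\varepsilon>0$.*

(i) *For every $x_0\in X$ and $T_0\in\partial^{\le}_ef(x_0)$ there is a pointwise continuous selection $T(\cdot)$ of $\partial^{\le}_ef$ with $T(x_0)=T_0$. In particular, $k^0$ is a continuity direction for $X$.*

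(ii) *If $\dim X<\infty$, then $\partial^{\le}_ef$ is continuous in the Hausdorff metric.*

(iii) *If $k^0\in\operatorname{int}K$, then $\partial^{\le}_ef$ is locally Lipschitz in the Hausdorff metric.*

**Proof.** Let $\psi$ be a cut-off for $e$.

(i) We first construct a pointwise continuous selection $S$ of $\partial^{\le}_{e/2}f$. For each $n\ge1$, take a locally finite continuous partition of unity $(\varphi_{ni})_i$ on $X$ whose supports have diameter at most $4^{-n}$. Choose $x_{ni}$ in the support of $\varphi_{ni}$ and $S_{ni}\in\partial^{\le}f(x_{ni})$. The functions
$$T_n(x)=\sum_i\varphi_{ni}(x)S_{ni},\qquad d_n(x)=\sum_i\varphi_{ni}(x)\big(f(x)-f(x_{ni})-S_{ni}(x-x_{ni})\big)$$
are continuous and satisfy
$$T_n(x)h\le\Delta(x,h)+d_n(x).$$
By Lemma 1, $\|d_n(x)\|=O(4^{-n})$ uniformly on each compact set.

Suppressing the argument $x$, define elements of $\mathcal I$ by
$$\psi_n=\psi(2^{n+1}d_n),\qquad\rho_0=I,\qquad\rho_n=\rho_{n-1}(I-\psi_n),\qquad\pi_n=\rho_{n-1}\psi_n=\rho_{n-1}-\rho_n.$$
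They are pointwise continuous in $x$. By (5), $\psi_nd_n\le2^{-n-1}e$, and hence $\pi_nd_n\le2^{-n-1}e$. For $0\le N<N'$ it follows that
$$\sum_{n=N+1}^{N'}\pi_nT_nh\le(\rho_N-\rho_{N'})\Delta(x,h)+2^{-N-1}e.\tag{7}$$

Fix $h$ and let $x$ range over a compact set. Then $2^{N+1}d_N(x)\to0$ uniformly, and $\Delta(x,\pm h)$ stays in a compact subset of $Y$. Since $\mathcal I$ is bounded and $\psi$ is pointwise continuous at $0$,
$$\rho_N\Delta(x,\pm h)=\rho_{N-1}(I-\psi_N)\Delta(x,\pm h)\to0$$
uniformly. Applying (7) to $h$ and $-h$ and using normality, we see that
$$S(x)h=\sum_{n\ge1}\pi_n(x)T_n(x)h$$
converges uniformly on compact sets. So this sum is continuous in $x$. Each $S(x)$ is a bounded operator by the Banach–Steinhaus theorem. Inequality (7) with $N=0$ gives $S(x)h\le\Delta(x,h)+e/2$.

Next, put $d(x)=f(x)-f(x_0)-T_0(x-x_0)$. Then $T_0h\le\Delta(x,h)+e+d(x)$. Let
$$\theta(x)=\psi(2d(x)),\qquad T(x)=\theta(x)T_0+(I-\theta(x))S(x).$$
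This map is pointwise continuous and $T(x_0)=T_0$. By (5),
$$T(x)h-\Delta(x,h)\le\theta(e+d)+\tfrac12(I-\theta)e=\tfrac12\theta(e+2d)+\tfrac12e\le e.$$

(ii) Let $x,x'$ be near a fixed point $x_0$. Take $T\in\partial^{\le}_ef(x)$ and $S\in\partial^{\le}f(x')$, and put $d=f(x')-f(x)-T(x'-x)$. By Lemma 1, $\|d\|\le c\|x-x'\|$ with $c$ independent of $x,x',T$. By (5),
$$T'=\psi(d)T+(I-\psi(d))S\in\partial^{\le}_ef(x'),\qquad T-T'=(I-\psi(d))(T-S).\tag{8}$$
Consequently,
$$(T-T')h\le(I-\psi(d))\big(\Delta(x,h)+\Delta(x',-h)+e\big).$$
As $x,x'\to x_0$, the right side tends to $0$ uniformly in $T$. The same holds for $-h$. By normality, $(T-T')h\to0$ uniformly in $T$. It remains to let $h$ run through a basis of $X$.

(iii) With the cut-off (6), formula (8) gives $\|T-T'\|\le r^{-1}\|d\|\,\|T-S\|$. The last factor is locally bounded. ∎

### 3.3 Sublinear test functions

All counterexamples below are sublinear.

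**Lemma 7.** *Let $P:\mathbb R^n\to Y$ be continuous and sublinear. Then*
$$\partial^{\le}_eP(x)=\{T:\ T\le P\ \text{ and }\ P(x)-Tx\le e\}.$$
*If $J:X\to\mathbb R^n$ is a continuous linear surjection, then $\partial^{\le}_e(P\circ J)(x)=\partial^{\le}_eP(Jx)\circ J$. Both statements also hold with $e$ replaced by $0$.*

**Proof.** If $T\in\partial^{\le}_eP(x)$, then $tTh\le tP(h)+e$ for all $t>0$. Since $K$ is closed, $T\le P$. The choice $h=-x$ in Definition 1 gives $P(x)-Tx\le e$. The converse inclusion is immediate.

The same argument applies to $P\circ J$. A linear minorant of $P\circ J$ vanishes on $\ker J$, because $K$ is pointed, and so it factors through $J$. ∎

Thus examples on $\mathbb R^n$ carry over to every $X$ with $\dim X\ge n$. For $a\in K$ let $P_a(t)=t^+a$, $t\in\mathbb R$. Identifying $L(\mathbb R,Y)$ with $Y$, we have
$$\partial^{\le}_eP_a(t)=\begin{cases}\{b\in[0,a]:t(a-b)\le e\}&\text{if }t\ge0,\\ \{b\in[0,a]:|t|\,b\le e\}&\text{if }t<0.\end{cases}\tag{9}$$

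The next theorem sharpens the remark in [9] on the loss of the Lipschitz property.

**Theorem 3.** *Let $K$ be reproducing, $k^0\notin\operatorname{int}K$ and $\varepsilon>0$. Let $\omega$ be a positive function with $\omega(t)\to0$ as $t\downarrow0$. Then there is $a\in K$ such that $0\in\partial^{\le}_eP_a(0)$ and*
$$\limsup_{t\downarrow0}\frac{\operatorname{dist}(0,\partial^{\le}_eP_a(t))}{\omega(t)}=\infty.$$

**Proof.** Suppose not, and put $V_t=[-e/t,e/t]$. By (9), the closed sets
$$F_n=\{a\in K:\operatorname{dist}(a,V_t)\le n\omega(t)\text{ for }0<t\le1/n\}$$
cover $K$. By Baire's theorem, some $F_n$ contains a set $\{a_0+a:a\in K,\ \|a\|\le r\}$ with $r>0$. For such $a$ we get $\operatorname{dist}(a,2V_t)\le2n\omega(t)$ whenever $t\le1/n$.

By (1) there is a ball $W$ about $0$ on which $\operatorname{dist}(\cdot,4V_t)\le4n\omega(t)$ for these $t$. For small $t$ this implies $W\subset4V_t+\frac12W$. Iterating, and using that $V_t$ is closed and convex, we obtain $W\subset8V_t$. Hence $k^0\in\operatorname{int}K$, a contradiction. ∎

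**Definition 4.** A continuous sublinear function $P\neq0$ with values in $K$ is *rigid* if
$$\partial^{\le}_{\varepsilon k^0}P(x)=\partial^{\le}P(x)\qquad\text{for all }x\text{ and all }\varepsilon>0.$$
An element $a\in K\setminus\{0\}$ is *singular* if $[0,a]\cap Y_0=\{0\}$.

The second notion follows Ando [2].

**Lemma 8.** (i) *If $a$ is singular, then $P_a$ is rigid.*

(ii) *If $P:X\to Y$ is rigid, then $\partial^{\le}_eP$ is not lower semicontinuous at $0$ in the strong operator topology, and none of its selections is pointwise continuous at $0$.*

**Proof.** (i) By (9), $\partial^{\le}_eP_a(t)$ equals $\{a\}$, $[0,a]$ or $\{0\}$ according as $t>0$, $t=0$ or $t<0$. These are the exact subdifferentials.

(ii) Choose $u$ with $P(u)\neq0$. Then $P(u)\ne-P(-u)$, since $K$ is pointed. Every $T\in\partial^{\le}_eP(tu)=\partial^{\le}P(tu)$ satisfies $Tu=P(u)$ if $t>0$, and $Tu=-P(-u)$ if $t<0$. As $0\in\partial^{\le}_eP(0)$, both assertions follow. ∎

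### 3.4 Banach lattices and cones with weakly compact base

**Theorem 4.** *Let $Y$ be an order complete Banach lattice. Then $k^0$ is a continuity direction for $X$ if and only if it is quasi-interior. In that case $k^0$ has a cut-off, so that Theorem 2 applies.*

**Proof.** Let $k^0$ be quasi-interior. By Lemma 4 we can choose $\psi(d)\in\mathcal I$ with
$$\psi(d)(k^0+|d|)=k^0,\qquad\psi(0)=I.$$
Then (5) holds for $k^0$. Since $\psi(d)$ and $\psi(d')$ commute,
$$(\psi(d)-\psi(d'))k^0=\psi(d)\psi(d')\big(|d'|-|d|\big).$$
For $|y|\le nk^0$, Lemma 4 now gives $\|(\psi(d)-\psi(d'))y\|\le n\|d-d'\|$. Such $y$ are dense and $\mathcal I$ is bounded, so $\psi$ is pointwise continuous. Thus $\psi$ is a cut-off.

If $k^0$ is not quasi-interior, choose $a\in K\setminus\overline{Y_0}$. By (9), $\partial^{\le}_eP_a(t)\subset a+Y_0$ for $t>0$. These sets stay at distance at least $\operatorname{dist}(a,Y_0)>0$ from the point $0\in\partial^{\le}_eP_a(0)$. Lemma 7 transfers the example to $X$. ∎

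For cones with weakly compact base there is no intermediate case between Lipschitz behaviour and rigidity.

**Theorem 5.** *Let $K$ be reproducing and have a weakly compact base. Then $k^0$ is a continuity direction for $X$ if and only if $k^0\in\operatorname{int}K$. If $k^0\notin\operatorname{int}K$, there is a rigid function on $X$.*

**Proof.** Interior points are continuity directions by Example 1, (6) and Theorem 2.

Let $k^0\notin\operatorname{int}K$, and let $B$ be the base. The set $D=\operatorname{conv}(B\cup-B)$ is weakly compact, symmetric and absorbing. Hence it is the unit ball of an equivalent norm, and $Y$ is reflexive. We use this norm.

The closed convex symmetric set $[-k^0,k^0]$ is not a neighbourhood of zero, so its polar is unbounded. Choose $y_n^*\in Y^*$ with $\|y_n^*\|=1$ and $|y_n^*|\le2^{-n}$ on $[-k^0,k^0]$. The series $\sum y_n^*$ diverges, and $Y^*$ contains no copy of $c_0$. By Lemma 3, some extreme point $a$ of $D$ satisfies $\sum|y_n^*(a)|=\infty$. In particular, $a\notin Y_0$.

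After a change of sign, $a$ is an extreme point of $B$. Therefore $[0,a]=\{ta:0\le t\le1\}$, and $a$ is singular. Lemmas 7 and 8 finish the proof. ∎

For example, the cone $\{y\in\ell_2:y_n\ge0\text{ for all }n,\ \|y\|\le2y_1\}$ has no continuity direction. For the usual cone of $\ell_2$, every sequence with strictly positive terms is one.

### 3.5 Non-commutative $L_p$-spaces

We need a commutation lemma. The summation in its proof is the one by which a smooth operator in the sense of Kato [12] vanishes on the singular spectral subspace.

**Lemma 9.** *Let $D_1,D_2,\dots$ be commuting projections in a unital $C^*$-algebra, and let $A=\sum_{j\ge1}2\cdot3^{-j}D_j$. Suppose that self-adjoint elements $C_1,C_2$ satisfy*
$$x_1C_1+x_2C_2\le(x_1+x_2A)^+\qquad\text{for all }x\in\mathbb R^2.\tag{10}$$
*Then $C_2=C_1A$, and $C_1$ commutes with every $D_j$.*

**Proof.** We have $0\le A\le1$, and (10) gives $0\le C_1\le1$. Let $\mathcal E_n$ be the family of the $2^n$ products $E_1\cdots E_n$ with $E_j\in\{D_j,1-D_j\}$. These projections commute with $A$ and have sum $1$.

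For $E\in\mathcal E_n$ there is $\lambda\in[0,1]$ with $\|(A-\lambda)E\|\le3^{-n}$. Apply (10) to $x=\pm(-\lambda,1)$. This shows that
$$H=(A-\lambda)^+-(C_2-\lambda C_1)$$
satisfies $0\le H\le|A-\lambda|\le1$. Hence
$$\|HE\|^2=\|EH^2E\|\le\|EHE\|\le3^{-n}.$$
The element $B=C_2-C_1A$ equals $(A-\lambda)^+-H-C_1(A-\lambda)$, so $\|BE\|\le3\cdot3^{-n/2}$. Therefore
$$\|B\|^2=\Big\|\sum_{E\in\mathcal E_n}BEB^*\Big\|\le9\,(2/3)^n.$$
Letting $n\to\infty$ gives $C_2=C_1A$. Taking adjoints, we get $C_1A=AC_1$.

Ternary expansions with digits $0$ and $2$ are unique. So $A$ separates the characters of the commutative $C^*$-algebra generated by $1,D_1,D_2,\dots$. By the Stone–Weierstrass theorem, each $D_j$ is a continuous function of $A$, and thus commutes with $C_1$. ∎

We can now prove the main result.

**Theorem 6.** *Let $M$ be a von Neumann algebra, $1\le p<\infty$, and let $Y$ be the self-adjoint part of $L_p(M)$ with its positive cone. Let $\dim X\ge2$. The following are equivalent:*

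(a) *$k^0$ is a continuity direction for $X$.*

(b) *For every continuous $K$-convex $f:X\to Y$ and every $\varepsilon>0$, the multifunction $\partial^{\le}_{\varepsilon k^0}f$ has a pointwise continuous selection.*

(c) *There is no rigid function on $X$.*

(d) *The support projection of $k^0$ is $1$, and $M$ is finite of type I.*

*Under these conditions $k^0$ has a cut-off, so that Theorem 2 applies.*

**Proof.** If $k^0$ has support $1$, then $(k^0)^p$ defines a faithful normal positive functional, so $M$ is $\sigma$-finite. If $M$ is also finite, it therefore has a faithful normal tracial state $\tau$. In that situation we work in $L_p(M,\tau)$.

**(d) ⇒ (a), (b).** A finite algebra of type I is a product of matrix algebras over commutative von Neumann algebras. Thus $Y$ is a space of measurable functions $y$ on a measure space $(\Omega,\mu)$. Here $y(s)$ is a Hermitian matrix of finite size $n(s)$, the order is pointwise, and
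$$\|y\|^p=\int\operatorname{tr}|y(s)|^p\,d\mu(s).$$
The least eigenvalue $\lambda(s)$ of $k^0(s)$ is positive almost everywhere. Define
$$(\psi(d)y)(s)=\frac{\lambda(s)}{\lambda(s)+\|d(s)\|_{\rm op}}\;y(s).$$
Then $\psi(d)\in\mathcal I$ and $\psi(0)=I$. Condition (5) for $k^0$ follows from $d(s)\le\|d(s)\|_{\rm op}\lambda(s)^{-1}k^0(s)$.

If $d_j\to d$ in $Y$, every subsequence has a further subsequence converging almost everywhere. Dominated convergence then gives $\psi(d_j)y\to\psi(d)y$. So $\psi$ is a cut-off, and Theorem 2 yields (a) and (b).

**(a) ⇒ (c)** and **(b) ⇒ (c)** follow from Lemma 8.

**(c) ⇒ (d).** Suppose that (d) fails. By Lemma 7 it suffices to find a rigid function on $\mathbb R$ or $\mathbb R^2$. There are three cases.

*Case 1: the support of $k^0$ is not $1$.* Let $q$ be the complementary projection, and take $0\ne a\in qKq$. If $0\le b\le a$ and $b\le nk^0$, then $b=qbq\le nqk^0q=0$. So $a$ is singular, and Lemma 8 applies.

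*Case 2: $M$ is not finite.* Take a non-unitary isometry $V\in M$ and put $q=1-VV^*$. The partial isometries $V^jq$ have initial projection $q$ and mutually orthogonal final projections. By Lemma 5(iii) we can select from them a sequence $v_1,v_2,\dots$ with
$$\|v_j^*k^0v_j\|\le4^{-j}.$$
Put $v=\sum_{j\ge1}2^{-j/2}v_j$. Then $v^*v=q$ and $v_j^*v=2^{-j/2}q$. Take $0\neq a_0\in qKq$ and let $a=va_0v^*$, which is non-zero.

Suppose that $0\le b\le a$ and $b\le nk^0$. By Lemma 5(ii), $b=vb_0v^*$ with $b_0=v^*bv$. Hence
$$0\le2^{-j}b_0=v_j^*bv_j\le n\,v_j^*k^0v_j.$$
This gives $\|b_0\|\le n2^{-j}$ for all $j$, so $b=0$. Again $a$ is singular.

*Case 3: $k^0$ has support $1$, and $M$ is finite but not of type I.* Let $z\ne0$ be a central projection such that $zM$ is of type II₁. Choose $\gamma>0$ so that $q=z\,\chi_{[0,\gamma]}(k^0)$ is non-zero. Then $N=qMq$ is of type II₁, with unit $q$, and
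$$qk^0q\le\gamma q.\tag{11}$$

Repeated halving gives mutually commuting unital copies of the $2\times2$ matrices in $N$. In the $j$-th copy consider the projections
$$D_j=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad R_j=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$
Define $A$ and $\mathcal E_n$ in $N$ as in Lemma 9 and its proof. The projections $Q_n=R_1\cdots R_n$ decrease. Since $D_jR_jD_j+(q-D_j)R_j(q-D_j)=q/2$, we have
$$\sum_{E\in\mathcal E_n}EQ_nE=2^{-n}q,\qquad\tau(Q_n)=2^{-n}\tau(q).\tag{12}$$
Consequently the series
$$w=q+\sum_{n\ge1}Q_n$$
converges in $L_{2p}(N,\tau)$. The operator $w$ commutes with each $Q_n$ and has an inverse $w^{-1}\in N$, with
$$Q_nw^{-2}Q_n\le(n+1)^{-2}Q_n.\tag{13}$$

Define
$$P(x)=w\,(x_1q+x_2A)^+\,w\qquad(x\in\mathbb R^2).$$
The map $x\mapsto(x_1q+x_2A)^+$ is continuous and sublinear, by the functional calculus of $A$. The map $y\mapsto wyw$ is positive, and bounded from $N$ to $L_p$ by Hölder's inequality. So $P$ is continuous and sublinear with values in $K$. Also $P(1,0)=w^2\ne0$. We show that $P$ is rigid.

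Let $T\in\partial^{\le}_{\varepsilon k^0}P(x)$. By Lemma 7, $-P(-h)\le Th\le P(h)$ for all $h$. Hence $Th=q(Th)q$, and $C(h)=w^{-1}(Th)w^{-1}$ satisfies
$$-(h_1q+h_2A)^-\le C(h)\le(h_1q+h_2A)^+.$$
In particular $C(h)\in N$, and $Th=wC(h)w$. By Lemma 9, the positive element
$$G=(x_1q+x_2A)^+-C(x)$$
commutes with every $D_j$. So (12) gives
$$\tau(GQ_n)=\sum_{E\in\mathcal E_n}\tau(GEQ_nE)=2^{-n}\tau(G).\tag{14}$$

On the other hand, $wGw=P(x)-Tx\le\varepsilon k^0$. Compressing by $q$ and using (11), we obtain $G\le\varepsilon\gamma w^{-2}$. By (12) and (13),
$$\tau(GQ_n)\le\varepsilon\gamma\,(n+1)^{-2}\,2^{-n}\tau(q).$$
Comparison with (14) yields $\tau(G)\le\varepsilon\gamma\,\tau(q)(n+1)^{-2}$ for every $n$. As $\tau$ is faithful, $G=0$. Thus $Tx=P(x)$, which together with $T\le P$ means $T\in\partial^{\le}P(x)$. ∎

**Remarks.** 1. Cases 1 and 2 use only one variable. In particular, the Schatten classes on an infinite-dimensional Hilbert space have no continuity direction for any $X\neq\{0\}$ and any $1\le p<\infty$. Theorem 1 nevertheless applies to every continuous convex function with values in these spaces.

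2. Let $M$ be a factor of type II₁ and $k^0=1$. Every $a\in K$ is the norm limit of its truncations $\min(a,n)\in[0,a]\cap Y_0$. Thus $k^0$ is quasi-interior and there are no singular elements, yet rigid functions exist on $\mathbb R^2$.

3. The assumption $\dim X\ge2$ enters only in Case 3. We have not determined the continuity directions for $X=\mathbb R$ when $M$ is finite and has a summand of type II₁.

## References

[1] Aliprantis, C. D. and O. Burkinshaw: *Positive Operators.* Dordrecht: Springer 2006.

[2] Ando, T.: *Lebesgue-type decomposition of positive operators.* Acta Sci. Math. (Szeged) 38 (1976), 253–260.

[3] Asplund, E. and R. T. Rockafellar: *Gradients of convex functions.* Trans. Amer. Math. Soc. 139 (1969), 443–467.

[4] Borwein, J. M.: *Continuity and differentiability properties of convex operators.* Proc. London Math. Soc. (3) 44 (1982), 420–444.

[5] Dolgopolik, M. V.: *Subdifferentials of convex matrix-valued functions.* arXiv:2307.15856 (2023).

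[6] El Maghri, M.: *Pareto–Fenchel ε-subdifferential sum rule and ε-efficiency.* Optim. Lett. 6 (2012), 763–781.

[7] Elton, J.: *Extremely weakly unconditionally convergent series.* Israel J. Math. 40 (1981), 255–258.

[8] Fel'dman, M. M.: *On sufficient conditions for the existence of supports of sublinear operators* (in Russian). Sibirsk. Mat. Zh. 16 (1975), 132–138.

[9] Henkel, E.-Ch.: *εk⁰-subdifferentials of convex functions.* Z. Anal. Anwendungen 15 (1996), 999–1013.

[10] Hiriart-Urruty, J.-B.: *Lipschitz r-continuity of the approximate subdifferential of a convex function.* Math. Scand. 47 (1980), 123–134.

[11] Junge, M.: *Doob's inequality for non-commutative martingales.* J. Reine Angew. Math. 549 (2002), 149–190.

[12] Kato, T.: *Wave operators and similarity for some non-selfadjoint operators.* Math. Ann. 162 (1966), 258–279.

[13] Kosaki, H.: *Lebesgue decomposition of states on a von Neumann algebra.* Amer. J. Math. 107 (1985), 697–735.

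[14] Németh, A. B.: *On the subdifferentiability of convex operators.* J. London Math. Soc. (2) 34 (1986), 552–558.

[15] Pisier, G. and Q. Xu: *Non-commutative $L^p$-spaces.* In: Handbook of the Geometry of Banach Spaces, Vol. 2. Amsterdam: North-Holland 2003, pp. 1459–1517.

[16] Robinson, S. M.: *Regularity and stability for convex multivalued functions.* Math. Oper. Res. 1 (1976), 130–143.

[17] Takesaki, M.: *Theory of Operator Algebras I.* New York: Springer 1979.

[18] Tammer, Chr.: *Existence results and necessary conditions for ε-efficient elements.* In: Multicriteria Decision (eds.: B. Brosowski et al.). Frankfurt (Main): Peter Lang 1993, pp. 97–109.

[19] Thibault, L.: *V-subdifferentials of convex operators.* J. Math. Anal. Appl. 115 (1986), 442–460.

[20] Thierfelder, J.: *Subdifferentiale und Vektoroptimierung.* Wiss. Z. TH Ilmenau 37(3) (1991), 89–100.
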